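# Adversarial Stochastic Shortest Path with Uniformly Fast Stationary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic shortest path (SSP) problems, a policy that is quick from the initial state can be very slow from others. The policies whose expected time to the goal is at most $\tau$ from *every* state form a non-convex class, which algorithms for adversarial costs avoid by changing policy in mid-episode. We ask what is lost by never changing it. We give a polynomial-time learner that plays one stationary policy per episode and has the minimax regret $\tilde O(\sqrt{D\tau K})$ with high probability. Its expected time from every state is $\tilde O(\min\{\tau^2,\tau|S|,D/c_{\min}\})$, and all three terms are essentially optimal. In particular, unless NP = RP, no efficient stationary learner with polynomially sublinear regret finishes its episodes in $\tau^{2-\epsilon}$ steps. With unknown transitions, we obtain $\sqrt K$ regret while changing policy in only $\tilde O(|S|^2|A|)$ episodes.

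## 1 Introduction

An agent in an SSP problem has to pay little and also has to arrive. Rosenberg and Mansour [2021] introduced the version in which an adversary changes the costs between episodes. Their basic algorithm runs online mirror descent (OMD) over the occupancy measures whose expected time from the initial state is at most $\tau$.

For high probability guarantees they need this time bound from all states, and they observe that the resulting constraints are non-convex. They therefore let the learner leave its policy during an episode and finish with the fastest one. Later high probability algorithms also change policy within episodes.

This paper studies the non-convex class itself. *If the competitor is within expected time $\tau$ of the goal from everywhere, how close to the goal can an efficient learner stay using stationary policies?* The question matters whenever a policy is a table that cannot see the traveler's history, as with road signs or forwarding tables.

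Let $S$ be the state space, $D$ the diameter and $c_{\min}\ge0$ the smallest cost. Up to subpolynomial factors, the answer is

$$\min\{\tau^2,\ \tau|S|,\ D/c_{\min}\}.$$

We make four contributions. First, we relax the non-convex constraints to linear ones, and show by a Cheeger inequality that this at most squares the time, up to a logarithm. Second, we show that a small change to the flow equations makes the realized cost concentrate. To our knowledge, this gives the first minimax high probability bound with stationary policies. Third, we prove a matching lower bound on the time, which holds even if the learner may switch to the fastest policy. Finally, we extend the algorithm to unknown transitions.

**Related work.** Chen, Luo and Wei [2021] determined the minimax regret $\tilde\Theta(\sqrt{DT_\star K})$ for known transitions, where $T_\star$ is the expected time of the best policy. Chen and Luo [2021] obtained $\tilde O(|S|\sqrt{|A|DT_\star K})$ for unknown transitions. The high probability algorithms in both papers use a step counter. Their "skewed" occupancy measures overweight late steps, and our constraint (3) does so without a counter. Chen, Luo and Rosenberg [2022] use $O(\log K)$ policy changes per episode, with larger regret.

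Zhang, Cheng and Conitzer [2022] plan efficiently under constraints on every continuation, using history-dependent strategies. Chatterjee and Doyen [2019] show by a disjoint-paths argument that exact optimization of deterministic stationary plans with a fixed horizon is NP-hard. Amplifying disjoint-paths hardness with many copies appears in Guruswami et al. [2003]. Our lower bound must handle stochastic policies, which can use intersecting paths at the price of a delay.

A square also separates Markov chains from their lifts [Chen, Lovász and Pak, 1999; Diaconis, Holmes and Neal, 2000], and our use of conductance follows that idea.

## 2 Preliminaries

An instance has finite state and action sets $S,A$, an initial state $s_0$, a goal $g\notin S$ and transitions $P$. Each episode $k\le K$ runs from $s_0$ to $g$. Its cost function $c_k:S\times A\to[c_{\min},1]$ is revealed afterwards, and may depend on the past and on the policy chosen for that episode. The learner's realized cost is $C_k$.

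**Fast Strategies.** A *policy* is stationary and possibly stochastic. A *strategy* may depend on the history. Let $T^\pi(s)$ be the expected time of $\pi$ from $s$. The fast policy $\pi^f$ minimizes it at every state, and $D=\max_sT^{\pi^f}(s)<\infty$.

A strategy is *$B$-fast* if its expected remaining time is at most $B$ from every start state and after every history of positive probability. For a policy this means $\max_sT^\pi(s)\le B$. Iterating Markov's inequality [Rosenberg and Mansour, 2021, Appendix F] shows that the episode length $I$ then satisfies

$$\Pr[I>m]\le2e^{-m/(4B)}.\tag{1}$$

**Learning Formulation.** The learner is given $K$, $D$ and $\tau\ge D$. With $J_k^\sigma$ the expected cost of $\sigma$ from $s_0$ under $c_k$, its regret is

$$R_K=\sum_kC_k-\inf_{\sigma\ \tau\text{-fast}}\ \sum_kJ_k^\sigma .$$

This bounds the usual regret whenever the best proper policy in hindsight is $\tau$-fast, as it always can be taken to be for $\tau=D/c_{\min}$.

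**Occupancy Measures.** Following Rosenberg and Mansour [2019], we work on the set of triples $X=S\times A\times(S\cup\{g\})$. A *flow* is a vector $q\in\mathbb R_{\ge0}^X$. We write $q(s,a)$, $q(s)$, $q(U)$ and $|q|$ for its sums over the omitted coordinates, and $\langle q,c\rangle=\sum_{s,a} q(s,a)c(s,a)$. With $F(s,s')=\sum_aq(s,a,s')$, define

$$\operatorname{div}q(s)=q(s)-\sum_{s'\in S}F(s',s),\qquad \operatorname{out}_q(U)=\sum_{s\in U,\ s'\notin U}F(s,s'),$$

where the last sum includes $s'=g$.

A flow induces a policy $\pi^q(a|s)=q(s,a)/q(s)$ and transitions $P^q(s'|s,a)=q(s,a,s')/q(s,a)$. It is *consistent* with $P$ if $q(s,a,s')=q(s,a)P(s'|s,a)$. The occupancy measure $q^\sigma$ counts the expected uses of each triple. It satisfies $\operatorname{div}q^\sigma(s)=\mathbb I\{s=s_0\}$ and $J_k^\sigma=\langle q^\sigma,c_k\rangle$.

## 3 Known Transition Function

Section 3.1 relaxes the time constraints, Section 3.2 gives the algorithm, and Section 3.3 shows that its time bound is optimal.

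### 3.1 A Convex Relaxation

Consider a path of $n$ states with the goal beyond both ends, where $s_0$ chooses at which end to enter. The two policies that cross the path are $(n+1)$-fast. The average of their occupancy measures induces the simple random walk, which takes about $n^2/4$ steps from the middle. So a convex set containing all $\tau$-fast policies may have to contain policies of time $\Omega(\tau^2)$.

To lose no more than that, we impose

$$q(U)\le\tau\operatorname{out}_q(U)\qquad\text{for all }U\subseteq S.\tag{2}$$

For an occupancy measure, the case $U=S$ is the time constraint of Rosenberg and Mansour.

The family (2) has a polynomial-size description. By max-flow min-cut, it holds exactly when a supply of $q(s)$ at every $s$ can be routed to $g$ through arcs of capacity $\tau F(s,s')$.

**Lemma 1.** *(a) The occupancy measure of a $\tau$-fast strategy, from any initial measure, satisfies (2).*

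*(b) If a flow $q$ satisfies (2) and $\operatorname{div}q\ge\xi>0$ at every state, then under $P^q$,*

$$\max_sT^{\pi^q}(s)\le\min\Big\{\tau|S|,\ 4\tau^2\Big(2+\ln\frac{|q|}{\xi}\Big)\Big\}.$$

The proof is in Appendix A.

### 3.2 High Probability Regret Bound

Lemma 1 and (1) alone would give deviations of order $\tau^2\sqrt K$. To do better, we require the flow to grow slightly at each step:

$$\operatorname{div}q(s)\ge\mathbb I\{s=s_0\}+\xi+\theta q(s)\qquad\text{for all }s\in S.\tag{3}$$

The linear objective then controls an exponential moment of the cost.

**Lemma 2.** *If $q$ satisfies (3) with $\xi>0$ and $0<\theta<1$, then for every cost function $c$, the episode cost $C$ of $\pi^q$ under $P^q$ satisfies $\mathbb Ee^{\theta C}\le1+\theta\langle q,c\rangle$.*

Let $\Gamma$ be the polytope of flows that are consistent with $P$ and satisfy (2), (3) and $|q|\le3\tau$. The algorithm starts from $q'_1\equiv1/|X|$ and sets

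$$q_k=\arg\min_{q\in\Gamma}\mathrm{KL}(q\,\|\,q'_k),\qquad q'_{k+1}(s,a,s')=q_k(s,a,s')e^{-\eta c_k(s,a)},\tag{4}$$

where KL is the unnormalized divergence. This is the update of Zimin and Neu [2013] on a new set, and it is a convex program of polynomial size. The learner plays $\pi_k=\pi^{q_k}$ for the whole episode. The parameters are

$$\Lambda=\ln\frac{3\tau|X|}{\delta},\quad \xi=\frac1{2D|S|K},\quad \eta=\sqrt{\frac{\tau\Lambda}{DK}},\quad \theta=\min\Big\{\frac1{2D},\sqrt{\frac{\Lambda}{D\tau K}}\Big\}.$$

By Lemma 1, every $\pi_k$ is $B_0$-fast, where

$$B_0=\min\big\{\tau|S|,\ 4\tau^2\big(2+\ln(6D\tau|S|K)\big)\big\}.$$

If $2D/c_{\min}<B_0$, we add a pruning step. Consider the consistent flows that satisfy (3) and cost no more than $q_k$ under every $c\in[c_{\min},1]^{S\times A}$. The learner plays the policy of one with least mass $|q|$. The update (4) is unchanged. Appendix B proves the following.

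**Theorem 1.** *Every policy played by the algorithm is $\min\{B_0,2D/c_{\min}\}$-fast, and with probability at least $1-\delta$,*

$$R_K\le8\sqrt{D\tau K\Lambda}+8\tau\Lambda .$$

This matches, up to logarithms, the lower bound $\Omega(\sqrt{DT_\star K})$ of Chen, Luo and Wei [2021] for $K\ge T_\star\ge D+1$. The best policy in their instance is $O(T_\star)$-fast.

### 3.3 Lower Bound on the Time

The lower bound applies to a wider class of learners. At the start of each episode the learner announces a policy, and actions are drawn from it until the learner decides to abandon it. Given a deadline $B$, call the episode *regular* if it ends within $B$ steps and the policy is either kept throughout or replaced by $\pi^f$ for the remainder. In irregular episodes the learner may do anything.

By (1), policies that are $B/(4\ln(2K/\delta))$-fast make all episodes regular with probability $1-\delta$. A lower bound on the deadline is therefore also a lower bound on $\max_sT^{\pi_k}(s)$, up to a logarithm.

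Fix $\epsilon\in(0,1)$ and write $\ell=\min\{\tau,|S|\}$. Call integers $|S|,D,\tau,B$ and a rational $c_{\min}\ge0$ *subcritical* if

$$3D\le\tau\le B\le\min\Big\{\tau\ell^{1-\epsilon},\ \frac{D}{42c_{\min}}\Big\}.$$

In our instance, saving cost requires a round trip through many copies of a directed graph. If the graph has disjoint paths for the two directions, a deterministic policy makes the trip in linear time. If it does not, every policy is at least as slow as a reversible walk, whose round trips take nearly quadratic time. Appendix C gives the details.

**Theorem 2.** *(a) For all subcritical parameters with $\ell\ge\ell_0(\epsilon)$, there is an instance with one fixed, known cost function such that the following holds for $\gamma=\tau/(100B)$. With probability at least $1-24/(\gamma^2K)$, any given learner has $R_K>\gamma DK/2$ or more than $3\gamma K$ irregular episodes.*

*(b) Fix any sequence of subcritical parameters whose $j$-th member is computable in time $\mathrm{poly}(j)$ and has $\ell\ge j$ and $|S|,B\le\mathrm{poly}(j)$. Let $L$ be the size of an instance plus $B$. Suppose that on every instance with these parameters, with probability at least $2/3$, a learner*

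- *runs in time $\mathrm{poly}(L,K)$,*
- *has regret at most $\mathrm{poly}(L)K^{1-\epsilon}$ against the deterministic $\tau$-fast policies, and*
- *has at most $\mathrm{poly}(L)K^{1-\epsilon}$ irregular episodes.*

*Then NP = RP. For $c_{\min}=0$, this holds even under the promise that the best proper policy in hindsight is $\tau$-fast.*

For example, $D=1$, $c_{\min}=0$ and $|S|=\tau$ rule out the deadline $\tau^{2-\epsilon}$.

## 4 Unknown Transition Function

Without knowledge of $P$, the learner cannot be sure that its policy ever reaches the goal, so it must be able to abandon it. We show that it rarely has to.

Each episode starts with a *stationary phase*. Let $N(s,a)$ be the number of visits to $(s,a)$ in earlier stationary phases, let $N_+=\max\{1,N\}$, and let $\bar P$ be the empirical transitions. Put

$$H=\Big\lceil16B_0\Big(1+\ln\frac{8K}\delta\Big)\Big\rceil,\quad \iota=\ln\frac{8|X|KH}{\delta},\quad Z=24|X|\iota^2,\quad \theta=\min\Big\{\frac1{8B_0},\sqrt{\frac Z{D\tau K}}\Big\}.$$

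We run (4) without pruning, and replace consistency with $P$ by

$$\Big|\sqrt{P^q(s'|s,a)}-\sqrt{\bar P(s'|s,a)}\Big|\le\sqrt{\iota/N_+(s,a)}.\tag{5}$$

This confines each entry of $P^q$ to an interval, so it is linear in $q$.

The learner follows $\pi_k$ until it reaches the goal, or takes $H$ steps, or has visited some pair $N_+(s,a)$ times in this episode. If it is then at a state $s\ne g$, it finishes with the algorithm of Cohen et al. [2020] for unit costs, keeping one copy of that algorithm for each $s$. If the constraints are infeasible, it skips the stationary phase.

Uniform speed bounds the exponential value function at all states. This lets us transfer Lemma 2 from the estimated model to the true one (Appendix D).

**Theorem 3.** *With probability at least $1-\delta$, all but $\tilde O(|S|^2|A|)$ episodes are completed by a single policy within $H=\tilde O(\tau\min\{\tau,|S|\})$ steps, and*

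$$R_K=\tilde O\Big(|S|\sqrt{|A|D\tau K}+B_0|S|^2|A|+D^{3/2}|S|^3|A|\Big).$$

The leading term is that of Chen and Luo [2021], with $\tau$ in place of $T_\star$. For $c_{\min}=0$, Theorem 2 shows that the deadline is essentially optimal.

## 5 Discussion

**Computation vs statistics.** Theorem 2(b) needs a complexity assumption. With unlimited computation, a learner can run OMD over the convex hull of the occupancy measures of $\tau$-fast policies and sample one such policy per episode. Its expected regret against this class is $\tilde O(\sqrt{D\tau K})$. Against stationary competitors, the square is thus purely computational.

**Stationary vs non-stationary play.** The counters and layers of earlier work keep the time at $\tilde O(\tau)$. Theorem 1 shows that such memory is unnecessary for optimal regret. Theorem 2 shows that it is necessary for short episodes, and that a switch to the fast policy cannot replace it.

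**Future work.** The bounds on the time differ by $\ell^\epsilon$ and logarithmic factors, and the lower bound assumes $\tau\ge3D$. We have not treated bandit feedback or unknown $\tau$, and we do not claim that the regret in Theorem 3 is optimal.

## References

- T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 1985.
- K. Chatterjee, L. Doyen. Graph planning with expected finite horizon. *LICS*, 2019.
- F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.
- L. Chen, H. Luo. Finding the stochastic shortest path with low regret. *ICML*, 2021.
- L. Chen, H. Luo, A. Rosenberg. Policy optimization for stochastic shortest path. *COLT*, 2022.
- L. Chen, H. Luo, C.-Y. Wei. Minimax regret for stochastic shortest path with adversarial costs and known transition. *COLT*, 2021.
- A. Cohen, H. Kaplan, Y. Mansour, A. Rosenberg. Near-optimal regret bounds for stochastic shortest path. *ICML*, 2020.
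- P. Diaconis, S. Holmes, R. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 2000.
- S. Fomin. Loop-erased walks and total positivity. *Trans. AMS*, 2001.
- S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.*, 1980.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. *JCSS*, 2003.
- G. Lawler, A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. AMS*, 1988.
- A. Rosenberg, Y. Mansour. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.
- A. Rosenberg, Y. Mansour. Stochastic shortest path with adversarially changing costs. *IJCAI*, 2021.
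- N. Varopoulos. Long range estimates for Markov chains. *Bull. Sci. Math.*, 1985.
- H. Zhang, Y. Cheng, V. Conitzer. Efficient algorithms for planning with participation constraints. *EC*, 2022.
- A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

## A Proofs for Section 3.1

**Proof of Lemma 1(a).** The time spent in $U$ splits into maximal runs. Each run begins at a stopping time, has conditional expected length at most $\tau$, and ends with exactly one transition out of $U$. Taking expectations gives (2). ∎

**Proof of Lemma 1(b).** We have $q(s)\ge\xi$, so by (2) no nonempty subset of $S$ is closed. Hence $T=T^{\pi^q}$ is finite. Set $T(g)=0$ and $f_r=(T-r)_+$ for $r\ge0$. The Bellman equation and $f_r\ge T-r$ give

$$\sum_{s'}F(s,s')\big(f_r(s)-f_r(s')\big)\le q(s)\qquad\text{whenever }f_r(s)>0.\tag{6}$$

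*The bound $\tau|S|$.* Let $r<r'$ be consecutive values of $T$ on $S\cup\{g\}$, and let $U=\{T\ge r'\}$. Summing (6) over $U$ gives

$$q(U)\ge\sum_{s\in U}f_r(s)\Big(q(s)-\sum_{s'\in U}F(s',s)\Big)\ge(r'-r)\operatorname{out}_q(U),$$

because the brackets are nonnegative and sum to $\operatorname{out}_q(U)$. So $r'-r\le\tau$. There are at most $|S|$ such gaps.

*The quadratic bound.* We first use the Cheeger argument for killed chains [Lawler and Sokal, 1988]. For $f\ge0$ with $f(g)=0$, let

$$\|f\|^2=\sum_sq(s)f(s)^2,\qquad \mathcal E(f)=\sum_{s,s'}F(s,s')f(s)\big(f(s)-f(s')\big).$$

Since $\operatorname{div}q\ge0$, we have $\sum F(s,s')f(s')^2\le\|f\|^2$. Therefore

$$\sum F(s,s')(f(s)-f(s'))^2\le2\mathcal E(f),\qquad \sum F(s,s')(f(s)+f(s'))^2\le4\|f\|^2.$$

Integrate (2) over the level sets of $f^2$ and apply Cauchy–Schwarz:

$$\|f\|^2\le\tau\sum F(s,s')\big(f(s)^2-f(s')^2\big)_+\le2\tau\|f\|\sqrt{2\mathcal E(f)}.$$

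Thus $\|f\|^2\le8\tau^2\mathcal E(f)$.

Now let $\phi(r)=\|f_r\|^2$. By (6),

$$\phi(r)\le8\tau^2\sum_sq(s)f_r(s)=-4\tau^2\phi'(r).$$

At $r=0$, Cauchy–Schwarz gives $\phi(0)\le8\tau^2\sqrt{|q|\phi(0)}$. Hence $\phi(r)\le64\tau^4|q|e^{-r/(4\tau^2)}$.

If $T(s)\ge8\tau^2$, take $r=T(s)-8\tau^2$. Then $\phi(r)\ge64\tau^4\xi$, so $r\le4\tau^2\ln(|q|/\xi)$. ∎

## B Proofs for Section 3.2

For a policy $\pi$ and a measure $b$ on $S$, define the flow

$$z_b^\pi(x)=\sum_{t\ge1}(1-\theta)^{-t}\sum_sb(s)\Pr\big[(s_t,a_t,s_{t+1})=x\mid\pi,s_1=s\big].$$

When $z=z_b^\pi$ is finite, it satisfies $\operatorname{div}z(s)=b(s)+\theta z(s)$.

**Lemma 3.** *(a) If $q(s)>0$ and $\operatorname{div}q(s)\ge b(s)+\theta q(s)$ for all $s$, then $z_b^{\pi^q}\le q$ under $P^q$.*

*(b) If $\theta\le1/(2D)$, then under $P$ the flow $z_b^{\pi^f}$ satisfies (2) and has mass at most $2D\,b(S)$.*

*Proof.* (a) Let $z^n$ be the $n$-th partial sum, so $z^0=0$. If $z^n\le q$, then

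$$(1-\theta)z^{n+1}(s)\le b(s)+\sum_{s'}F(s',s)\le(1-\theta)q(s).$$

Both flows split their mass at $s$ in the same proportions, so $z^{n+1}\le q$.

(b) Each step of $\pi^f$ multiplies the expectation of $T^{\pi^f}(s_t)$ by at most $1-1/D<1-\theta$. So $z=z_b^{\pi^f}$ is finite. By its divergence, it is the ordinary occupancy measure of $\pi^f$ from the initial measure $b+\theta z$. Lemma 1(a) gives (2), and $|z|\le D(b(S)+\theta|z|)$ gives the mass bound. ∎

**Proof of Lemma 2.** Let $c_t$ be the cost of step $t$, taken as zero after the goal. Since $e^\theta\le(1-\theta)^{-1}$,

$$e^{\theta C}-1=\sum_te^{\theta(c_1+\dots+c_{t-1})}(e^{\theta c_t}-1)\le\theta\sum_t(1-\theta)^{-t}c_t .$$

Take expectations and apply Lemma 3(a) with $b$ the unit mass at $s_0$. ∎

Write $W=\sqrt{D\tau K\Lambda}$.

**Lemma 4.** *Let $\theta\le1/(2D)$. If each projection in (4) is onto a closed convex set of flows containing $\Gamma$, then*

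$$\sum_k\langle q_k,c_k\rangle-\inf_{\sigma\ \tau\text{-fast}}\sum_kJ_k^\sigma\le4W+3\tau\Lambda+(1+\eta)(1+2D\theta\tau K).$$

*Proof.* Since $\pi^f$ is a competitor, it suffices to consider $\sigma$ with $\sum_kJ_k^\sigma\le DK$. Let

$$b(s)=\xi+\theta q^\sigma(s),\qquad v=z_b^{\pi^f},\qquad u=q^\sigma+v.$$

Then $u$ satisfies (3) with equality. It satisfies (2) because both summands do. Also $|v|\le1/K+2D\theta\tau$, so $1\le|u|\le3\tau$. Hence $u\in\Gamma$ and $\mathrm{KL}(u\|q'_1)\le3\tau\Lambda$.

Projection does not increase the divergence from $u$, so

$$\begin{aligned}\mathrm{KL}(u\|q'_k)-\mathrm{KL}(u\|q'_{k+1})&\ge\langle q_k,1-e^{-\eta c_k}\rangle-\eta\langle u,c_k\rangle\\&\ge\frac{\eta}{1+\eta}\langle q_k,c_k\rangle-\eta\langle u,c_k\rangle .\end{aligned}$$

Summing over $k$ gives

$$\sum_k\langle q_k,c_k\rangle\le(1+\eta)\Big(\sum_kJ_k^\sigma+K|v|+\frac{3\tau\Lambda}\eta\Big).$$

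The claim follows from $\eta DK=\tau\Lambda/\eta=W$. ∎

**Proof of Theorem 1.** Without pruning, the time bound is Lemma 1(b).

Pruning is a linear program, because its cost condition reads $\sum_{s,a}\max\{\Delta(s,a),c_{\min}\Delta(s,a)\}\le0$ with $\Delta=q-q_k$. It is feasible since $q_k$ qualifies. Let $q$ be its solution, and suppose that $T^{\pi^q}(s)>2D/c_{\min}$.

Let $b$ be the mass $\xi$ at $s$, and put $z=z_b^{\pi^q}$ and $v=z_b^{\pi^f}$. By Lemma 3, $q-z+v$ is a nonnegative consistent flow satisfying (3). For every admissible $c$,

$$\langle v-z,c\rangle\le2D\xi-c_{\min}\xi T^{\pi^q}(s)<0.$$

So this flow is feasible, and taking $c\equiv1$ shows that it has smaller mass than $q$. This contradiction proves the time bound.

With or without pruning, Lemma 2 shows that $\exp\big(\theta\sum_{i\le k}(C_i-\langle q_i,c_i\rangle)\big)$ is a supermartingale. Hence, with probability at least $1-\delta$,

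$$\sum_k\big(C_k-\langle q_k,c_k\rangle\big)\le\Lambda/\theta\le W+2D\Lambda .$$

Add Lemma 4, using $1+2D\theta\tau K\le3W$ and $\eta W=\tau\Lambda$. ∎

## C Proofs for Section 3.3

### C.1 The construction

Let $G$ be a directed graph with $w$ vertices and distinct terminals $\alpha,\beta,\alpha',\beta'$. Call $G$ *linked* if it has vertex-disjoint paths $\alpha\to\beta$ and $\alpha'\to\beta'$. Deciding this is NP-complete [Fortune, Hopcroft and Wyllie, 1980]. We may assume that no arcs leave $\beta$ or $\beta'$.

Take subcritical parameters with $\ell\ge\ell_0(\epsilon)$ and $w\le\ell^{\epsilon/4}$. Put

$$n=\Big\lfloor\frac{\ell}{6w}\Big\rfloor,\qquad d=\frac{\tau}{3nw}\ge2,\qquad\gamma=\frac{\tau}{100B}.$$

The states are $n$ copies of $G$ and three more, $s_{\rm hub}$, $s_{\rm exit}$ and $s_{\rm quit}$. The initial state is $\alpha_1$. Add the arcs $\beta_i\to\alpha_{i+1}$ and $\beta'_{i+1}\to\alpha'_i$ for $i<n$, together with $\beta_n\to s_{\rm hub}$ and $\beta'_1\to s_{\rm exit}$.

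| Action | Available at | Cost | Effect |
|---|---|---|---|
| move along an arc | the tail of the arc | $c_{\min}$ | succeeds with probability $1/d$, otherwise stays |
| wait | $s_{\rm hub}$ | $c_{\min}$ | to $g$ with probability $1/(2B)$, to $\alpha'_n$ with probability $3/\tau$, otherwise stays |
| exit | $s_{\rm exit}$ | $1/2$ | to $g$ with probability $1/D$, otherwise stays |
| quit | every state except $s_{\rm exit}$ | $1$ | to $g$ with probability $1/D$, otherwise to $s_{\rm quit}$ |

Duplicate actions to equalize the action sets, and pad with unreachable states that can only quit.

Quitting and exiting take expected time $D$, and any other action takes longer. So the diameter is $D$, and $\pi^f$ quits wherever it can. The expected cost from a quit onwards is $D$, and from $s_{\rm exit}$ onwards it is $D/2$.

If $G$ is linked, let $\pi^\circ$ follow the disjoint paths in every copy, wait at the hub, exit at the end, and quit elsewhere. Its time from any state is at most $nwd+\tau/3+D\le\tau$. It reaches $g$ directly from the hub with probability $\tau/(\tau+6B)\ge\tau/(7B)$. Therefore

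$$J^{\pi^\circ}\le c_{\min}\tau+\frac D2\Big(1-\frac{\tau}{7B}\Big)\le\frac D2(1-9\gamma).\tag{7}$$

### C.2 Round trips are slow

A *round trip* is a trajectory from $s_0$ that visits $s_{\rm hub}$ and later $s_{\rm exit}$.

We use the bound of Carne [1985] and Varopoulos [1985]. If $Q$ is a Markov chain reversible with respect to $\mu$, and dist is its graph distance, then

$$Q^j(x,y)\le2\sqrt{\mu(y)/\mu(x)}\;e^{-\operatorname{dist}(x,y)^2/(2j)}.$$

**Lemma 5.** *If $G$ is not linked, then under any policy, the probability of a round trip with at most $m$ successful moves is at most $4m^2e^{-2(n-1)^2/m}$.*

*Proof.* A *passage* through copy $i$ starts at $\alpha_i$ or $\alpha'_i$. It ends upwards by the arc out of $\beta_i$, or downwards by the arc out of $\beta'_i$. Let $\varphi(x)$ and $\psi(x)$ be the probabilities of these two endings from a vertex $x$ of the copy. Put $t_i=\varphi(\alpha_i)$ and $t'_i=\psi(\alpha'_i)$. We may assume that all of these are positive, since otherwise there are no round trips.

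*Step 1: $t_i+t'_i\le1$.* (This is in the spirit of Fomin's [2001] inequalities for crossing walks.) Some path from $\alpha_i$ to $\beta_i$ lies in $\{\varphi\ge t_i\}$. Otherwise every upward crossing meets $\{\varphi<t_i\}$, and the strong Markov property gives $t_i<t_i$. Likewise, some path from $\alpha'_i$ to $\beta'_i$ lies in $\{\psi\ge t'_i\}$. As $G$ is not linked, the two paths share a vertex $x$. Hence $t_i+t'_i\le\varphi(x)+\psi(x)\le1$.

*Step 2: a dominating process.* The probability of a given sequence of passages is a product of crossing probabilities $t_i,t'_i$, probabilities of turning back, and probabilities of returning from the hub. Raise the probabilities of turning back to $1-t_i$ and $1-t'_i$, and make the return from the hub certain. No round trip becomes less likely. Extend this process by returning it to $\alpha_1$ whenever it leaves copy 1 downwards.

By Step 1, each passage of the new process can be generated as follows. With probability $1-t_i-t'_i$ the walk bounces back. Otherwise it *stops at $i$*, and then leaves upwards with probability $t_i/(t_i+t'_i)$ and downwards otherwise, regardless of where it came from.

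Between two stops the walk crosses no copy. The successive stops therefore form an irreducible birth–death chain $Q$ on $\{1,\dots,n\}$, started at 1. Such a chain is reversible.

*Step 3: counting stops.* Crossing a copy requires a stop in it, and each passage uses a successful move. So the round trips in question put the chain at $n$ after $j$ steps and at 1 after $j'$ more, for some $j+j'\le m$. The factors involving $\mu$ cancel in the product

$$Q^j(1,n)\,Q^{j'}(n,1)\le4\exp\Big(-\frac{(n-1)^2}2\Big(\frac1j+\frac1{j'}\Big)\Big)\le4e^{-2(n-1)^2/m}.$$

There are at most $m^2$ pairs $(j,j')$. ∎

Say that a learner *succeeds* if it completes $K$ episodes with total cost at most $(1-8\gamma)DK/2$ and with at most $3\gamma K$ irregular episodes.

**Lemma 6.** *If $G$ is not linked, every learner succeeds with probability at most $24/(\gamma^2K)$.*

*Proof.* Condition on the past and on the policy $\pi$ announced for episode $k$.

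Let $\rho$ be the probability of a regular round trip. Such a trip never quits, so it follows $\pi$ until $s_{\rm exit}$. The number of successful moves in $B$ steps is dominated by $\mathrm{Bin}(B,1/d)$, whose mean is at least $\ell/4$. Put $m=2B/d\le\ell^{2-\epsilon}$, and note that $n-1\ge\ell^{1-\epsilon/4}/12$. Chernoff's bound and Lemma 5 give, for $\ell\ge\ell_0(\epsilon)$,

$$\rho\le e^{-\ell/12}+4\ell^4e^{-\ell^{\epsilon/2}/72}\le\frac1{100\ell}\le\gamma .$$

Let $\zeta$ be the probability that the episode is irregular. Let $p_{\rm w},p_{\rm e},p_{\rm q}$ be the probabilities that it is regular and ends by waiting, exiting and quitting, respectively. A regular episode has at most $B$ waits, so

$$2p_{\rm w}\le\Pr[s_{\rm hub}\text{ is visited}]\le p_{\rm w}+p_{\rm q}+\rho+\zeta .$$

Let $C'_k\le C_k$ be the cost of the episode's quit and exit actions, and let

$$Y_k=\frac{2C'_k}{D}+2\,\mathbb I\{\text{episode }k\text{ is irregular}\}.$$

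Since $p_{\rm w}+p_{\rm e}+p_{\rm q}+\zeta=1$,

$$\mathbb EY_k\ge2p_{\rm q}+p_{\rm e}+2\zeta=1+\zeta+p_{\rm q}-p_{\rm w}\ge1-\gamma .$$

Also $\mathbb EY_k^2\le24$, because $\mathbb E(C'_k)^2\le2D^2$. If an episode never ends, set all later $Y_k$ to 1.

Success implies $\sum_kY_k\le(1-2\gamma)K$. Chebyshev's inequality for martingales bounds the probability of this by $24/(\gamma^2K)$. ∎

### C.3 Proof of Theorem 2

(a) Let $G$ consist of the terminals, a vertex $x$ with arcs $\alpha,\alpha'\to x\to\beta,\beta'$, and one isolated vertex. Then $w=6$ and $G$ is not linked.

A strategy that remembers whether it has seen the hub makes the round trip in $6n=nw$ moves. Let it follow $\pi^f$ from other start states. It is $\tau$-fast and satisfies (7). So a learner with $R_K\le\gamma DK/2$ and at most $3\gamma K$ irregular episodes succeeds, and Lemma 6 applies.

(b) Given $G$, take the parameters with index $j=\max\{\ell_0,w^{\lceil4/\epsilon\rceil}\}$ and build the instance. Choose a polynomially large $K\ge72/\gamma^2$ for which both of the learner's bounds are at most $\gamma K/2$. Simulate the learner up to its time bound, and accept if it succeeds.

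If $G$ is linked, (7) shows that we accept with probability at least $2/3$. Otherwise Lemma 6 shows that we accept with probability at most $1/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies NP = RP.

For the last claim, let $c_{\min}=0$. Tell the learner that there are $(D+2)K$ episodes, with $K$ enlarged so that its bounds remain at most $\gamma K/2$, and simulate only the first $K$.

If $G$ is linked, these episodes are a prefix of the sequence that continues with $c'(s,a)=\mathbb I\{a\ne\pi^\circ(s)\}$. Under $c+(D+1)c'$, the policy $\pi^\circ$ has cost-to-go at most $D$ everywhere, while every other action costs more than $D$. So $\pi^\circ$ is the best proper policy in hindsight, and the promise holds. Since $\pi^\circ$ pays nothing after episode $K$, the learner's guarantee again implies success. ∎

## D Proofs for Section 4

Let $P_k=P^{q_k}$. We measure model error in squared Hellinger distance, as in Foster et al. [2021]:

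$$h_k(s,a)=\sum_{s'}\Big(\sqrt{P(s'|s,a)}-\sqrt{P_k(s'|s,a)}\Big)^2.$$

Let $Z_k=3\sum_th_k(s_t,a_t)$, summed over the stationary phase of episode $k$.

**Lemma 7.** *Let $c$ be a cost function and $0<\vartheta\le1/(8B_0)$. Let $V(s)$ be the expectation of $e^{\vartheta C}$ for $\pi_k$ started at $s$ under $P_k$. Then under $P$, the cost $\hat C$ of the stationary phase satisfies*

$$\mathbb E\exp\big(\vartheta\hat C/2-Z_k\big)\le\sqrt{V(s_0)}\le2.$$

*Proof.* By Lemma 1, $\pi_k$ is $B_0$-fast under $P_k$. Integrating (1) gives $1\le V\le3$, where $V(g)=1$.

Fix a pair $(s,a)$ played by $\pi_k$, and let the sums below range over $s'$. Put

$$\bar V=\sum P_kV,\qquad y=\sqrt{V/\bar V}-1\le1,\qquad\Delta=\sqrt P-\sqrt{P_k}.$$

From $\sum P_k(1+y)^2=1$ we get $\sum P_ky=-\frac12\sum P_ky^2$. Since $2\sqrt{P_k}\,\Delta y\le\frac12P_ky^2+2\Delta^2$,

$$\sum Py=\sum\big(P_k+2\sqrt{P_k}\,\Delta+\Delta^2\big)y\le3h_k(s,a).$$

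Thus $\sum P\sqrt V\le e^{3h_k(s,a)}\sqrt{\bar V}$. Jensen's inequality and the identity $V(s)=\sum_a\pi_k(a|s)e^{\vartheta c(s,a)}\bar V(s,a)$ now give

$$\mathbb E\Big[e^{\vartheta c(s,a)/2-3h_k(s,a)}\sqrt{V(s')}\ \Big|\ s\Big]\le\sqrt{V(s)}.$$

Apply optional stopping at the end of the phase and use $V\ge1$. ∎

**Proof of Theorem 3.** We use four events, each of probability at least $1-\delta/4$.

*Confidence sets.* The mean $\bar p$ of $N$ Bernoulli$(p)$ samples satisfies $\Pr[N\,\mathrm{kl}(\bar p,p)>\iota]\le2e^{-\iota}$, and $\mathrm{kl}(\bar p,p)\ge(\sqrt{\bar p}-\sqrt p)^2$. By a union bound over $X$ and $N\le KH$, the true $P$ always satisfies (5). Then Lemma 4 applies, and

$$h_k(s,a)\le4(|S|+1)\iota/N_+(s,a).$$

The stopping rule ensures that $N_+\ge i/2$ at the $i$-th visit to a pair. Summing the harmonic series gives $\sum_kZ_k\le Z$.

*Interruptions.* Apply Lemma 7 with $c\equiv1$ and $\vartheta=1/(8B_0)$. By Markov's inequality and a union bound, the phase of every episode $k$ lasts at most $16B_0(Z_k+\ln(8K/\delta))$ steps. So reaching $H$ steps requires $Z_k\ge1$, which happens at most $Z$ times.

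The visit rule applies at most $|S||A|(1+\log_2(KH))\le Z$ times. In total, at most $2Z$ episodes are interrupted.

*Cost of the stationary phases.* Apply Lemma 7 with $c=c_k$ and $\vartheta=\theta$. Lemma 2 gives $V(s_0)\le e^{\theta\langle q_k,c_k\rangle}$. Multiplying over episodes and using Markov's inequality,

$$\sum_k\big(\hat C_k-\langle q_k,c_k\rangle\big)\le\frac2\theta\Big(Z+\ln\frac4\delta\Big)\le4\sqrt{ZD\tau K}+32B_0Z .$$

The bound of Lemma 4 is $\tilde O(\sqrt{ZD\tau K}+\tau\sqrt Z)$.

*Cost after interruptions.* For unit costs and a fixed start state, the algorithm of Cohen et al. [2020] completes $M$ episodes in at most

$$MD+\tilde O\big(D|S|\sqrt{|A|M}+D^{3/2}|S|^2|A|\big)$$

steps with high probability. Apply this to each of the $|S|$ copies, with $M=\lceil2Z\rceil$ and failure probability $\delta/(4|S|)$. Their total cost is $\tilde O(D^{3/2}|S|^3|A|)$.

Adding these bounds and using $Z=\tilde O(|S|^2|A|)$ proves the theorem. ∎
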